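# Short Confidence Intervals with Exact or Nearly Exact Coverage under Sign Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketz and McCloskey use the known signs of nuisance parameters to shorten confidence intervals. They prove that the asymptotic coverage of their intervals lies uniformly between $1-\alpha$ and $1-\alpha+\gamma$, where the tuning parameter $\gamma>0$ pays for the length reduction. We sharpen this theorem in two ways. First, we give a two-sided interval for which it holds with $\gamma=0$. For any number of sign restrictions, this interval has smaller expected length than the standard interval throughout the restricted parameter space, unless the estimators are uncorrelated. Second, for small $\gamma$ we correct their one- and two-sided intervals so that the length reductions are kept and the upper bound becomes $1-\alpha+\gamma^p$, for any $p<\pi^2/4$. We prove that the exponent $\pi^2/4$ cannot be exceeded.

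**Keywords:** confidence intervals, similarity, uniform inference, sign restrictions, Wiener–Hopf factorization

## 1 Introduction

A researcher who estimates one regression coefficient often knows the signs of some of the others. In a factorial experiment, for instance, the main treatments may be known to do no harm on average. Such knowledge can shorten a confidence interval (CI) for the coefficient of interest. The resulting coverage probability then typically varies with the unknown nuisance coefficients, so that the CI is not *similar*. This paper determines how much of that variation is needed.

Our starting point is Theorem 1 of Ketz and McCloskey (2021), henceforth KM. It places the asymptotic coverage of their CIs uniformly in $[1-\alpha,1-\alpha+\gamma]$, and both ends of this range are attained. Their length reductions disappear as $\gamma\to0$, which KM describe as a tradeoff between similarity and length. We obtain three results about this tradeoff.

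First, a two-sided CI needs no over-coverage to improve on the standard CI everywhere. We construct one whose coverage in the large sample problem is exactly $1-\alpha$, even if the assumed signs are wrong. When the signs are right and the estimators are correlated, its expected length is strictly below that of the standard CI at every parameter value. KM's CI does not have this property in general.

Second, exact similarity limits the saving to 15% for two-sided 95% CIs and rules out any saving for one-sided CIs. We therefore ask how much over-coverage KM's much larger reductions require. For any $p<\pi^2/4\approx2.47$ and small $\gamma$, we construct one- and two-sided CIs with coverage in $[1-\alpha,1-\alpha+\gamma^p]$. They never extend beyond KM's endpoints by more than $\gamma^q$ standard errors, for some $q>0$. When the correlation is strong enough relative to $p$, the one-sided CI also has strictly smaller expected excess length than KM's at every parameter value.

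Third, no construction can exceed the exponent $\pi^2/4$. We also find the limit of the smallest expected excess length compatible with KM's own coverage guarantee. It can be as little as $2/\pi$ times that of their CI.

The construction behind the first result is explicit and applies at every $\alpha\in(0,1/2)$. The other two results concern small $\gamma$. We do not compute how small $\gamma$ must be, and we do not claim that they cover KM's recommended value $\gamma=\alpha/10$.

### 1.1 Relationship with the Literature

The closest work after KM is Cox (2024). For a single inequality, he gives a valid two-sided CI that is never longer than the standard CI. Its coverage is exact when the inequality binds and conservative when it is slack. Our exactly similar CI allows any number of restrictions, but its length guarantee holds in expectation and not in every sample.

We obtain similarity by conditioning on a sufficient statistic for the nuisance parameter. This device is classical. It is used by Moreira (2003) and, in boundary problems, by Ketz (2018) and Fry (2026). The idea of dividing $\alpha$ unevenly between the two tails comes from Pratt (1961, 1963), and Hoff and Yu (2019) let an independent statistic choose the division. Such CIs gain at some parameter values and lose at others. Without sign restrictions, Kabaila, Giri and Leeb (2010) show that a loss is unavoidable within a broad class of CIs. Our contribution here is a division rule that provably gains on the whole orthant.

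Moreira and Moreira (2013), Elliott, Müller and Watson (2015) and Ketz, McCloskey and Scherer (2025) compute optimal or nearly optimal tests numerically. We know of no earlier sharp bound on the tradeoff between over-coverage and length in the present problem. Our bound adapts the spectral factorization method of prediction theory (Paley and Wiener, 1934; Wiener, 1949). The converse is a stability estimate for analytic continuation. Estimates of this type for other function classes appear in Batenkov, Demanet and Mhaskar (2019) and Grabovsky and Hovsepyan (2021).

### 1.2 Outline of Paper

Section 2 constructs the CIs in the Gaussian large sample problem and gives their length and optimality properties. Section 3 turns to estimated covariance matrices and states the uniform coverage theorem. Appendix A contains the proofs.

We fix $\alpha\in(0,1/2)$. We write $\phi$, $\Phi$ and $z_\xi$ for the standard normal density, distribution function and $\xi$-quantile. Also, $x_+=\max\{x,0\}$, the symbol $*$ denotes convolution, and inequalities between vectors hold element by element. For $\gamma\in(0,\alpha)$ we set
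$$T=\sqrt{2\log(1/\gamma)}.$$

## 2 Normal Means Large Sample Problem

We observe $(Y_\beta,Y_\delta)\sim\mathcal N((\beta,\delta),\Omega)$, where $\beta\in\mathbb R$ is the parameter of interest, $\delta\in\mathbb R^k$ satisfies $\delta\ge0$, and $\Omega$ is a known positive definite correlation matrix. Let $r=\Omega_{\delta\beta}$, $s_1=1$ and $s_2=-1$. For $j=1,2$ define
$$a_j=\operatorname*{argmin}_{a\ge0}\operatorname{Var}(s_jY_\beta-a'Y_\delta),\qquad X_j=a_j'Y_\delta,\qquad \omega_j=\operatorname{Var}(X_j),\qquad \mu_j=a_j'\delta .$$
The first order conditions are
$$\Omega_{\delta\delta}a_j\ge s_jr,\qquad s_ja_j'r=\omega_j\in[0,1).\tag{1}$$
The unique minimizer $a_j$ is the least squares coefficient on its own support. It therefore coincides with the outcome of the subset search in KM's starred algorithms.

Let $J\in\{1,2\}$ be the number of sides and let $\bar z=z_{1-(\alpha-\gamma)/J}$. KM's interval $CI^{KM}_J$ has endpoints
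$$\mathrm{lb}^{KM}=Y_\beta-\min\{\bar z,X_1+c_1\},\qquad \mathrm{ub}^{KM}=Y_\beta+\min\{\bar z,X_2+c_2\},$$
except that $\mathrm{ub}^{KM}=\infty$ when $J=1$. The vector $c=(c_j)_{j\le J}\in(-\infty,\infty]^J$ is *calibrated*, meaning that coverage equals $1-\alpha$ at $\delta=0$. For $J=2$, KM take the calibrated $c$ with the smallest expected length at $\delta=0$. Unless stated otherwise, this section allows any calibrated $c$.

### 2.1 Basic Intuition

Write a candidate value of $\beta$ as $Y_\beta-y$, and let $V(y)$ have coordinates
$$V_j(y)=X_j-s_j\omega_jy,\qquad j\le J.$$
The true value corresponds to $y=Z\equiv Y_\beta-\beta\sim\mathcal N(0,1)$. By (1), $V\equiv V(Z)$ is independent of $Z$. Its distribution is $\mathcal N(\mu,\Delta)$, where $\Delta_{jj}=\sigma_j^2\equiv\omega_j(1-\omega_j)$. KM's CI contains $Y_\beta-y$ exactly when
$$s_jy\le\min\Big\{\bar z,\ \frac{V_j(y)+c_j}{1-\omega_j}\Big\}\quad\text{for all }j\le J.\tag{2}$$
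Its coverage given $V$ is thus $1-\alpha+\gamma$, less a shortfall that appears when some $V_j$ is very negative. The shortfall produces the length reduction. Its mean is $\gamma$ at $\mu=0$ and vanishes as the $\mu_j$ grow, which is the source of the over-coverage.

One remedy is to hold conditional coverage at $1-\alpha$ and let $V$ determine only the location of the acceptance region. This cannot yield large gains. Coverage is analytic in $\delta$, so exact coverage on the orthant extends to all of $\mathbb R^k$. The Neyman–Pearson lemma for $(\beta-x,\delta-rx)$ against $(\beta,\delta)$ then gives $P(\beta-x\in CI)\ge\Phi(z_{1-\alpha}-|x|)$. Let
$$\Psi(\ell)=\int_0^\ell\Phi(z_{1-\alpha}-x)\,dx .$$
Integrating over $x$, as in Pratt (1961), shows that an exactly similar one-sided CI has $E(\beta-\mathrm{lb})_+\ge\Psi(\infty)$, which is the value for the standard CI. An exactly similar two-sided CI has expected length at least $2\Psi(\infty)$. At $\alpha=0.05$ this is $3.33$, against $3.92$ for the standard CI.

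A second remedy keeps the shortfall and offsets its mean. Gaussian smoothing makes some very different functions nearly indistinguishable on a half-line. A tiny oscillation in the critical value can therefore have almost the same mean as the shortfall at every $\mu\ge0$. We develop the two remedies in turn.

### 2.2 Exactly Similar Two-Sided Confidence Intervals

Let $I(m)$ be the closed interval with midpoint $m$ and standard normal probability $1-\alpha$.

**Algorithm Exact.** For $v\in\mathbb R^2$, put $t_j=v_j/(1-\omega_j)$ and
$$m(v)=\begin{cases}t_1&\text{if }t_1<\min\{0,t_2\},\\-t_2&\text{if }t_2<\min\{0,t_1\},\\0&\text{otherwise.}\end{cases}$$
Report $CI^E=\{Y_\beta-y:\ y\in I(m(V(y)))\}$. ∎

There is no tuning parameter, and each endpoint can be found by bisection.

**Proposition 1.** *For every $k$ and $\Omega$, the following statements hold.*

*(i) $CI^E$ is a bounded interval containing $Y_\beta$. Its coverage is exactly $1-\alpha$ for all $\beta\in\mathbb R$ and all $\delta\in\mathbb R^k$.*

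*(ii) If $r\ne0$, its expected length is strictly less than $2z_{1-\alpha/2}$ at every $\delta\ge0$.*

*(iii) If $r\neq0$, there is $\gamma_1=\gamma_1(\alpha,\Omega)>0$ such that, for $\gamma\le\gamma_1$, its expected length is strictly less than that of $CI_2^{KM}$ at every $\delta\ge0$.*

*(iv) Suppose $r$ and $\Omega_{\delta\delta}^{-1}r$ are both non-negative or both non-positive. Consider all confidence sets that have coverage exactly $1-\alpha$ for $\delta\geq 0$ and are equivariant to shifts of $Y_\beta$. At $\delta=0$, $CI^E$ attains exactly half of the largest expected length reduction that any of them achieves over the standard CI.*

The competitors in (iv) may be arbitrarily long away from $\delta=0$. The sign condition in (iv) holds whenever $k=1$. It also holds for the interaction effect and the joint treatment effect in KM's balanced, homoskedastic $2\times2$ design.

### 2.3 Nearly Similar One- and Two-Sided Confidence Intervals

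Fix $\theta\in(0,1)$ and an exponent $p$ with
$$1<p<1+\Big(\frac{\pi^2}{4}-1\Big)(1-\theta)^2.\tag{3}$$
Every $p\in(1,\pi^2/4)$ satisfies (3) when $\theta$ is small. The following kernel generates the oscillation.

**Proposition 2.** *There is $q\in(0,1/10)$, depending only on $(\theta,p)$, with the following property. For all sufficiently small $\gamma$, some real function $K$ vanishing on $(-\infty,0)$ satisfies*
$$\int_0^\infty|K(x)|e^{\theta Tx}dx\le\gamma^{6q},\qquad \int_{(1-2q)T}^\infty|\phi-\phi*K|\le\gamma^p/8.\tag{4}$$

The proof constructs $K$, which does not depend on $k$ or $\Omega$. Let
$$\epsilon=\gamma^{2q},\qquad \tau_j=\sqrt{\omega_j/(1-\omega_j)},\qquad \epsilon_j=(\epsilon-\tau_j)_+.$$
Let $e_j$ be the $j$th column of $\Delta$ divided by $\sigma_j$, with $e_j=0$ if $\sigma_j=0$. For bounded measurable $h$ on $\mathbb R^J$, define $(\mathcal K_jh)(v)=\int K(x)h(v-xe_j)\,dx$.

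**Algorithm Corrected.**

1. For $j\le J$ and $v\in\mathbb R^J$, set
$$u_j(v)=\min\Big\{\bar z,\frac{v_j+c_j-\sigma_j}{1-\omega_j}\Big\},\qquad f_j=\min\Big\{1,\frac{\Phi(\bar z)-\Phi(u_j)}{1-\alpha+\gamma}\Big\}.$$
If $J=1$, set $u_2=\infty$. Let $\chi=1/\max\{1,\sum_{j\le J}f_j\}$ and $Q=(\Phi(u_1)-\Phi(-u_2))_+$.

2. Define the linear operator
$$\mathcal Ah=\sum_{j\le J}\Big\{\chi\min\{f_j,\epsilon_j\}\,h+\mathcal K_j\big[\chi(f_j-\epsilon_j)_+h\big]\Big\}$$
and let $g=\sum_{i\ge1}\mathcal A^i1$.

3. Define $G$ and $u^*$ by
$$1+G=(1+g)\frac{1-\alpha+\gamma^p/2}{1-\alpha+\gamma},\qquad \Phi(u^*)=\Phi(u_1)+GQ .$$
Report $CI^C_J=\{Y_\beta-y:\ -u_2(V(y))\le y\le u^*(V(y))\}$. ∎

Step 1 is KM's rule (2) with $c_j$ lowered by $\sigma_j$, and $Q$ is its conditional coverage. Steps 2 and 3 multiply $Q$ by a factor very close to one.

**Proposition 3.** *There is $\gamma_0>0$, depending only on $(\alpha,\theta,p)$, such that for all $\gamma\le\gamma_0$, all $k$, all $\Omega$ and $J\in\{1,2\}$, the algorithm is well defined and the following statements hold.*

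*(i) $1-\alpha\le P(\beta\in CI^C_J)\le1-\alpha+\gamma^p$ for all $\beta$ and all $\delta\ge0$.*

*(ii) $CI_J^C\subseteq[\mathrm{lb}^{KM}-\gamma^q,\ \mathrm{ub}^{KM}]$ for every realization of the data.*

*(iii) If $\max_{j\le J}\omega_j\le1-\gamma^q$, then $CI^C_1$ has the form $[\mathrm{lb},\infty)$ and $CI^C_2$ is a possibly empty interval.*

*(iv) If $1-\theta^2\le\omega_1\le1-\gamma^q$, then $CI_1^C$ has strictly smaller expected excess length than $CI_1^{KM}$ at every $\delta\ge0$. This holds whether excess length is defined as $\beta-\mathrm{lb}$ or as $(\beta-\mathrm{lb})_+$.*

For a fixed $\Omega$ with $\omega_1>0$ we may take $\theta=\sqrt{1-\omega_1}$ in (iv). Together with Proposition 1(iii), this shows that for small $\gamma$ both of KM's CIs can be improved in coverage accuracy and in expected length at the same time.

The next result shows that $\pi^2/4$ is the right constant, even with a single nuisance parameter.

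**Proposition 4.** *Let $k=1$ and $r=\sqrt\omega\in(0,1)$.*

*(i) Fix $\omega$, $p>\pi^2/4$ and $B<\infty$. Let $J=1$, or let $J=2$ and $c_2\ge\bar z$. For all sufficiently small $\gamma$, no confidence set contained in $[\mathrm{lb}^{KM}-B,\infty)$ has coverage within $\gamma^p$ of $1-\alpha$ for all $\beta$ and $\delta\ge0$.*

*(ii) Let $\gamma\to0$ and $\omega\to1$ with $T\sqrt{1-\omega}\to\ell\in(0,\infty)$, and evaluate $E(\beta-\mathrm{lb})_+$ at $\delta=0$. For $CI_1^{KM}$ it converges to $\Psi(\ell)$. Its infimum over all CIs $[\mathrm{lb},\infty)$ whose coverage lies in $[1-\alpha,1-\alpha+\gamma]$ for all $\beta$ and $\delta\geq0$ converges to $\Psi(2\ell/\pi)$.*

In (i), the choice $c_1=c_2$ satisfies $c_2\geq\bar z$ for small $\gamma$. In (ii), the ratio $\Psi(2\ell/\pi)/\Psi(\ell)$ is below one and tends to $2/\pi$ as $\ell\to0$. We do not determine the best exponent compatible with Proposition 3(iv) at a fixed $\omega_1$.

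## 3 Finite Sample Problem of Restricted Nuisance Parameters

Now let $(\hat b,\hat d)$ be an asymptotically normal estimator of $(b,d)\in\mathbb R\times\mathbb R^k_+$, and let $\widehat\Sigma$ estimate its asymptotic covariance matrix $\Sigma$. Least squares with sign-restricted control coefficients is the leading example.

### 3.1 Implementation

Let $\mathrm{se}=(\widehat\Sigma_{bb}/n)^{1/2}$, let $\widehat\Omega$ be the correlation matrix of $\widehat\Sigma$, and set
$$\widehat Y_\beta=\hat b/\mathrm{se},\qquad \widehat Y_{\delta,i}=\min\big\{B_n,\ \sqrt n\,\hat d_i/\widehat\Sigma_{d_id_i}^{1/2}\big\},$$
where $B_n\to\infty$ slowly. Run the two algorithms on $(\widehat Y_\beta,\widehat Y_\delta,\widehat\Omega)$ and multiply the outputs by $\mathrm{se}$. Call the results $CI^E_n$ and $CI^C_{J,n}$. The truncation prevents a very large nuisance estimate from magnifying the estimation error in $a_j$.

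For Algorithm Corrected we require the calibrated $c$ to be a continuous function of $\Omega$. This is automatic for $J=1$, and it holds for $J=2$ with $c_1=c_2$. In these cases, coverage at $\delta=0$ is continuous in $(\Omega,c_1)$. It is also nondecreasing and log-concave in $c_1$ with limit $1-\alpha+\gamma$, so it equals $1-\alpha$ at exactly one $c_1$. KM's length-minimizing choice qualifies wherever it is continuous, for which they report numerical evidence.

### 3.2 Asymptotic Properties

We use KM's parameter space $\Lambda$. Its elements $\lambda=(b,d,\Sigma,F)$ index the distribution of the data, and for some $\kappa>0$ they satisfy:

(a) $d\ge0$ and the eigenvalues of $\Sigma$ lie in $[\kappa,1/\kappa]$.

(b) $\widehat\Sigma$ is positive definite with probability one.

(c) Along any sequence or subsequence $\lambda_n$ for which $\sqrt n(b_n,d_n)$ converges in the extended reals and $\Sigma_n\to\Sigma^*$, we have $\widehat\Sigma\to_p\Sigma^*$ and $\sqrt n(\hat b-b_n,\hat d-d_n)\to_d\mathcal N(0,\Sigma^*)$.

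We choose $B_n\to\infty$ so that
$$B_n\|\widehat\Sigma-\Sigma\|\to_p0\quad\text{uniformly over }\Lambda.\tag{5}$$
Such a sequence always exists, because (a) and (c) imply, by passing to subsequences, that $\widehat\Sigma$ is uniformly consistent. If $\widehat\Sigma$ converges uniformly at a polynomial rate, $B_n=\log n$ will do.

**Theorem 1.** *Under (a)–(c) and (5), the following statements hold.*

*(i) The two-sided interval $CI_n^E$ satisfies*
$$\lim_{n\to\infty}\ \sup_{\lambda\in\Lambda}\big|P_\lambda(b\in CI_n^E)-(1-\alpha)\big|=0.$$

*(ii) Let $p\in(1,\pi^2/4)$, choose $\theta$ to satisfy (3), and let $q$ and $\gamma_0$ be as in Propositions 2 and 3. For $\gamma\le\gamma_0$ and $J\in\{1,2\}$,*
$$\liminf_{n\to\infty}\inf_{\lambda\in\Lambda}P_\lambda(b\in CI^C_{J,n})\ge1-\alpha,\qquad \limsup_{n\to\infty}\sup_{\lambda\in\Lambda}P_\lambda(b\in CI^C_{J,n})\le1-\alpha+\gamma^p.$$
*In every sample, $CI^C_{J,n}\subseteq[\mathrm{lb}_n^{KM}-\gamma^q\,\mathrm{se},\ \mathrm{ub}_n^{KM}]$, where $\mathrm{lb}_n^{KM}$ and $\mathrm{ub}_n^{KM}$ are KM's finite sample endpoints for the same $\gamma$ and $c$.*

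The Gaussian location model satisfies (a)–(c). Proposition 4(i) therefore shows that no sequence of confidence sets delivers (ii) in this generality with $p>\pi^2/4$. Part (i) remains true if $d\ge0$ is relaxed to $\sqrt n\,d_i\ge-M$ for all $i$, with $M$ fixed.

## Appendix A: Technical Appendix

The letter $C$ denotes a finite positive constant that may change from one occurrence to the next.

**Proof of Proposition 1.** Write $z=z_{1-\alpha/2}$.

*(i)* Both endpoints of $I(m)$ are strictly increasing in $m$, and $0\in I(m)$ because $\alpha<1/2$. Along $V(y)$, $t_1$ is nonincreasing in $y$ and $t_2$ is nondecreasing. The first case in the definition of $m$ therefore holds on an upper ray of values of $y$, and the second on a lower ray. It follows that $m(V(y))$ is nonincreasing, so the accepted values of $y$ form a bounded interval containing $0$. Since $Z$ is independent of $V$ for every $\delta\in\mathbb R^k$, we have $P(Z\in I(m(V))\mid V)=1-\alpha$.

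*(ii)* The expected saving relative to the standard CI is $S_1+S_2$, where
$$S_j=E\int \mathbf 1\{\text{case }j\text{ holds at }V(y)\}\,\big(\mathbf 1\{|y|\le z\}-\mathbf 1\{y\in I(m(V(y)))\}\big)\,dy.$$
If $\omega_j=0$, then $t_j=0$ and $S_j=0$. By (1), $r\neq0$ implies that some $\omega_j$ is positive. Replacing $Y_\beta$ by $-Y_\beta$ exchanges the indices, so it suffices to show that $S_1>0$ when $\omega_1>0$.

For $t<0$ write $I(t)=[l,u]$, so that $l<-z<u<z$. For fixed $y$, change variables from $X_1=x$ to $t$ through $x=(1-\omega_1)t+\omega_1y$. This gives
$$S_1=\int_{-\infty}^0\Big(\int_u^zW_t(y)\phi(y)\,dy-\int_l^{-z}W_t(y)\phi(y)\,dy\Big)dt,$$
where, with $p_1$ the density of $X_1$,
$$W_t(y)=(1-\omega_1)\frac{p_1(x)}{\phi(y)}\,P\big(X_2+\omega_2y>(1-\omega_2)t\ \big|\ X_1=x\big).\tag{6}$$
As a function of $y$, the ratio $p_1(x)/\phi(y)$ is proportional to $\exp\{(1-\omega_1)(y-t)^2/2+\mu_1y\}$.

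The conditional probability in (6) is positive and nondecreasing in $y$. If $\omega_2=0$, it equals one. Otherwise $a_1$ and $a_2$ are linearly independent, because they are non-negative and $a_1'r>0>a_2'r$. The conditional variance is then a positive constant. By (1), the conditional mean of $X_2+\omega_2y$ has slope in $y$ equal to
$$a_2'\Omega_{\delta\delta}a_1+\omega_2\ge a_2'r+\omega_2=0 .$$

Since $\mu_1\ge0$, $W_t(y)$ is thus $\exp\{(1-\omega_1)(y-t)^2/2\}$ times a positive nondecreasing function of $y$. As $t$ is the midpoint of $[l,u]$, we get $W_t\le W_t(u)$ on $[l,-z]$. The intervals $[l,-z]$ and $[u,z]$ have the same normal probability. Hence
$$S_1\ge\int_{-\infty}^0W_t(u)\int_u^z\Big(e^{(1-\omega_1)\{(y-t)^2-(u-t)^2\}/2}-1\Big)\phi(y)\,dy\,dt>0.\tag{7}$$

*(iii)* Here $C$ depends only on $(\alpha,\Omega)$. Let $\nu=\min_{j:\omega_j>0}\mu_j/\sqrt{\omega_j}$, and suppose by symmetry that $j=1$ attains the minimum. Restrict (7) to $t\in[-2,-1]$, where $u$ and the corresponding $x$ are bounded. If $\omega_2>0$ and $\rho=\operatorname{Corr}(X_1,X_2)$, then
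$$E[X_2\mid X_1=x]/\sqrt{\omega_2}\ge\nu+\rho(x/\sqrt{\omega_1}-\nu)\ge-|x|/\sqrt{\omega_1}.$$
The conditional probability in (6) is therefore at least $1/C$, and $S_1\ge\phi(\nu+C)/C$ for all $\delta\ge0$.

Next put $h_j=\bar z$ if $\omega_j>0$ and $h_j=\min\{\bar z,c_j\}$ otherwise. The interval $[Y_\beta-h_1,Y_\beta+h_2]$ contains $CI_2^{KM}$. Its coverage is thus at least $1-\alpha$, which forces $h_1+h_2\ge2z$. So the length of $CI^{KM}_2$ is at least
$$2z-\sum_{j:\omega_j>0}(\bar z-c_j-X_j)_+ .$$
Calibration gives $P(|Z|\le z,\ s_jZ>X_j+c_j)\le\gamma$ at $\delta=0$. Hence $B_\gamma\equiv\min_{j:\omega_j>0}(c_j-\bar z)/\sqrt{\omega_j}$ tends to infinity as $\gamma\to0$, uniformly over calibrated $c$. Once $B_\gamma\geq0$, KM's expected saving is at most $2\phi(\nu+B_\gamma)$. For small $\gamma$ this is below $\phi(\nu+C)/C$ at every $\nu\ge0$.

*(iv)* By symmetry take the non-negative case, so that $a_2=0$ and $a_1=\Omega_{\delta\delta}^{-1}r$. An equivariant set has the form $\{Y_\beta-y:y\in A(Y_\delta-ry)\}$. The statistic $Y_\delta-rZ$ is independent of $Z$ and is complete for $\delta\ge0$. Exact coverage therefore requires $A(s)$ to have normal probability $1-\alpha$ for almost every $s$.

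With $p_0$ the $\mathcal N(0,\Omega_{\delta\delta})$ density, the expected length at $\delta=0$ is $\int\!\int_{A(s)}p_0(s+ry)\,dy\,ds$. The ratio $p_0(s+ry)/\phi(y)$ is proportional to $\exp\{(1-\omega_1)(y-t)^2/2\}$, where $t=a_1's/(1-\omega_1)$. By the Neyman–Pearson lemma, $A(s)=I(t)$ is optimal. Its savings over $I(0)$ at $s$ and at $-s$ are equal, and $CI^E$ uses $A(s)=I(\min\{t,0\})$. ∎

The next three lemmata are used to prove Propositions 2 and 4. Write $\hat h(\zeta)=\int h(x)e^{\zeta x}dx$, so that $\xi\mapsto\hat h(i\xi)$ is the Fourier transform. Let $H^2$ be the space of analytic functions on $\operatorname{Re}\zeta>0$ whose $L^2$ norms on vertical lines are bounded. The Paley–Wiener theorem states that $h\mapsto\hat h$ maps $L^2(-\infty,0)$ onto $H^2$. By Plancherel's identity, the norm of an $H^2$ function on any vertical line is at most its norm on the imaginary axis.

For $R\ge1$ and $\operatorname{Re}\zeta>0$ define, with the principal branch of the arctangent,
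$$H(\zeta)=\frac1\pi\big\{R\zeta+(\zeta^2+R^2)\arctan(\zeta/R)\big\},\qquad U(\zeta)=e^{\zeta^2/2-H(\zeta)}.$$
Both functions are analytic, extend continuously to the imaginary axis, and commute with complex conjugation.

**Lemma 1.** *For $w>0$ and $\xi\in\mathbb R$:*

*(i) $|U(i\xi)|=e^{-\min\{\xi^2,R^2\}/2}$, and $e^{-R^2/2}\le|U|\le1$ on the closed half-plane;*

*(ii) $|U(w+i\xi)|\le U(w)$ and $\operatorname{Re}H(w+i\xi)\le H(w)$;*

*(iii) $\frac2\pi Rw\le H(w)\le\frac2\pi Rw\big(1+\frac{w^2}{3R^2}\big)$.*

*Proof.* Since $\arctan(\zeta/R)=\pi/2-\arctan(R/\zeta)$,
$$H(\zeta)-\zeta^2/2=R^2/2+\tfrac1\pi\{R\zeta-(\zeta^2+R^2)\arctan(R/\zeta)\},$$
which tends to $R^2/2$ as $|\zeta|\to\infty$. The arctangent is purely imaginary on the segment $(-i,i)$. Using the definition of $H$ for $|\xi|<R$ and the last display for $|\xi|>R$, we find that the bounded harmonic function $-\log|U|$ has boundary values $\min\{\xi^2,R^2\}/2$. Poisson's formula gives
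$$-\log|U(w+i\xi)|=\tfrac12E\min\{(\xi+w\mathcal C)^2,R^2\},$$
where $\mathcal C$ is standard Cauchy. This proves (i). It also proves the first part of (ii), because $|\xi+w\mathcal C|$ is stochastically smallest at $\xi=0$.

Next, $H'(\zeta)=\frac2\pi\{R+\zeta\arctan(\zeta/R)\}$. The arctangent maps the first quadrant into itself, so $\operatorname{Im}H'\ge0$ there. Thus $\partial_\xi\operatorname{Re}H(w+i\xi)=-\operatorname{Im}H'\le0$ for $\xi>0$, and conjugation symmetry completes (ii). For (iii), integrate $H'$ over $[0,w]$ and use $0\le\arctan x\le x$. ∎

**Lemma 2.** *For $\eta\in(0,1)$ there is $\varrho>0$ with the following property. For all sufficiently large $t$ and $R=\frac\pi2(1-\eta)t$, some real function $K_t$ vanishing on $(-\infty,0)$ satisfies*
$$\|K_t\|_1\le e^{-\varrho t^2},\qquad \sup_{x\ge t}|\phi-\phi*K_t|(x)\le2e^{-R^2/2}.$$

*Proof.* Let $\psi$ be the real smooth function with $\hat\psi(i\xi)=e^{H(i\xi)}$. On the imaginary axis $\hat\phi=U\hat\psi$, and Lemma 1(i) gives
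$$|\hat\psi(i\xi)|=\min\{1,e^{(R^2-\xi^2)/2}\}.$$
The function $H'(i\xi)/R$ depends only on $\xi/R$. It has logarithmic singularities at $\xi=\pm R$ and grows linearly. By the Cauchy–Schwarz inequality and Plancherel's identity,
$$\|\psi\|_1\le C(\|\psi\|_2+\|x\psi\|_2)\le CR^{3/2}.$$

For $w\geq 0$, Lemma 1 gives $|e^{H(w+i\xi)}|\le\min\{e^{H(w)},e^{(R^2+w^2-\xi^2)/2}\}$. We may therefore move the inversion contour to $\operatorname{Re}\zeta=w\equiv\eta R$, which yields
$$|\psi(x)|+|\psi'(x)|\le CR^2e^{H(w)-wx}.$$
By Lemma 1(iii), $H(w)\le(1-\eta)(1+\eta^2/3)wt\le(1-2\eta/3)wt$. Let $h(x)=\psi(x)\min\{1,(x-t+1)_+\}$. For some $\varrho=\varrho(\eta)>0$ and all large $t$,
$$\|h\|_1+\|h\|_2+\|h'\|_2\le CR^2e^{w-2\eta wt/3}\le e^{-2\varrho t^2}.$$
In particular $\int|\hat h(i\xi)|\,d\xi\le C(\|h\|_2+\|h'\|_2)\le1$.

Put $L=\psi(-\,\cdot)*h$ and $D=\phi-\phi*L$. Then $\|L\|_1\le\frac12e^{-\varrho t^2}$ for large $t$, and on the imaginary axis
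$$\hat D=U(\hat\psi-\hat h)+U(1-|\hat\psi|^2)\hat h.$$
The function $\psi-h$ vanishes on $[t,\infty)$, and multiplication by the bounded analytic function $U$ preserves $H^2$. By the Paley–Wiener theorem, applied after a translation by $t$, the inverse transform of the first term vanishes almost everywhere on $[t,\infty)$. The second term is zero for $|\xi|\le R$ and has modulus at most $e^{-R^2/2}|\hat h|$ elsewhere. Since $D$ is continuous, $|D|\le e^{-R^2/2}$ on $[t,\infty)$.

It remains to move the support of $L$ to the positive half-line. The map $M\mapsto\mathbf 1_{(-\infty,0)}(L+L*M)$ is a contraction on $L^1$, and its fixed point $M$ satisfies $\|M\|_1\le1$. Set
$$K_t=\mathbf 1_{[0,\infty)}(L+L*M)=L+L*M-M .$$
Then $\|K_t\|_1\le2\|L\|_1$ and $\phi-\phi*K_t=D+M*D$. For $x\ge t$, $(M*D)(x)$ involves only values of $D$ on $[t,\infty)$, which gives the second bound. ∎

**Lemma 3.** *Fix $\eta\in(0,1)$. Let $h$ be measurable with $|h|\le1$, and suppose $|\phi*h|\le e^{-R^2/2}$ on $[0,\infty)$. Then, uniformly over such $h$,*
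$$\sup\big\{|\phi*h|(x):\ -\tfrac2\pi(1-\eta)R\le x\le0\big\}\to0\quad\text{as }R\to\infty.$$

*Proof.* Let $h_0=h\mathbf 1_{[-2R,\infty)}$ and $u=\phi*h_0$. On $[-R,\infty)$ we have $|u-\phi*h|\le\Phi(-R)\le e^{-R^2/2}$, so it suffices to bound $u$.

The function $F(x)=e^{-x}u(x)$ is the convolution of $e^{-x}\phi(x)$ with $e^{-x}h_0(x)$. The Fourier transform of the first factor has modulus $e^{(1-\xi^2)/2}\le e^{1/2}|U(i\xi)|$. The second factor has $L^2$ norm at most $e^{2R}$. Hence $\hat F/U$ has $L^2$ norm at most $Ce^{2R}$ on the imaginary axis.

Let $F_-=F\mathbf 1_{(-\infty,0)}$. We have $\|F-F_-\|_2\le2e^{-R^2/2}$ and $|1/U|\le e^{R^2/2}$. So $\hat F_-/U$ belongs to $H^2$ and has norm at most $Ce^{2R}$. Plancherel's identity on $\operatorname{Re}\zeta=w$ and Lemma 1(ii)–(iii) give
$$\|e^{wx}F_-\|_2\le Ce^{2R}U(w)\le C\exp\{2R+w^2/2-\tfrac2\pi Rw\}.$$
Take $w=\frac2\pi\eta R$ and $t=\frac2\pi(1-\eta)R$. On $[-t,0)$ we have $|u|\le e^{wt}|e^{wx}F_-|$, and therefore $\|u\|_{L^2(-t,0)}\le Ce^{2R-w^2/2}\to0$. Since $|u'|\le1$, the convergence is uniform on $[-t,0]$. ∎

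**Proof of Proposition 2.** By (3) we can choose $\eta\in(0,1)$ with
$$2\theta-\theta^2+\tfrac{\pi^2}4(1-\eta)^2(1-\theta)^2>p.$$
Let $\varrho$ be the corresponding constant in Lemma 2. For small $q>0$, put $t=(1-\theta-2q)T$, $m=\theta T$ and $K(x)=e^{-mx}K_t(x)$. The first integral in (4) equals $\|K_t\|_1\le\gamma^{2\varrho(1-\theta-2q)^2}$, which is at most $\gamma^{6q}$ if $q$ is small.

Completing the square gives
$$(\phi-\phi*K)(x)=e^{m^2/2-mx}(\phi-\phi*K_t)(x-m).$$
Since $t+m=(1-2q)T$, the second integral in (4) is at most $(2/m)e^{-m^2/2-mt-R^2/2}=(2/m)\gamma^{p'}$, where
$$p'=\theta^2+2\theta(1-\theta-2q)+\tfrac{\pi^2}{4}(1-\eta)^2(1-\theta-2q)^2 .$$
For small $q$ we have $p'>p$, and (4) follows for small $\gamma$. ∎

**Proof of Proposition 3.** Constants depend only on $(\alpha,\theta,p)$, and $\gamma$ is sufficiently small throughout.

In the supremum norm, $\|\mathcal A\|\le4\epsilon$ by (4). So the series for $g$ converges uniformly, $g=\mathcal A(1+g)$, and $|g|,|G|\le C\epsilon$. Because $Q\le\Phi(u_1)\le1-\alpha/4$, the function $u^*$ is well defined and $|\log\Phi(u^*)-\log\Phi(u_1)|\le C\epsilon$. The derivative of $\log\Phi$ is bounded away from zero on every lower half-line. Therefore
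$$|u^*-u_1|\le C\epsilon.\tag{8}$$

*(i)* Let $f=\chi\sum_jf_j=\min\{1,\sum_jf_j\}$, so that $Q=(1-\alpha+\gamma)(1-f)$. Given $V$, the coverage is $(\Phi(u^*)-\Phi(-u_2))_+=(1+G)Q$. Put $F_j=\chi(f_j-\epsilon_j)_+(1+g)$, which satisfies $|F_j|\le2$. The equation $g=\mathcal A(1+g)$ gives
$$(1+G)Q=\Big(1-\alpha+\frac{\gamma^p}2\Big)(1-f)(1+g)=\Big(1-\alpha+\frac{\gamma^p}2\Big)\Big\{1+\sum_{j\le J}(\mathcal K_jF_j-F_j)\Big\}.$$
It thus suffices to prove, for $V\sim\mathcal N(\mu,\Delta)$ and every $\mu\ge0$, that
$$|E(\mathcal K_jF_j-F_j)(V)|\le\gamma^p/4.\tag{9}$$

If $\omega_j=0$, calibration gives $f_j\le2\gamma$ at $v_j=0$, and hence at all $v_j\ge0$. Since $2\gamma<\epsilon=\epsilon_j$, both terms in (9) vanish.

Now let $\omega_j>0$, and regard $f_j$ as a nonincreasing function of $x=v_j/\sigma_j$. The corresponding function for KM's rule (2) is $f_j(x+1)$. Calibration gives $\int f_j(x+1)\phi(x)\,dx\le\gamma/(1-\alpha+\gamma)$, and so
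$$f_j(x)\Phi(x-1)\le2\gamma.\tag{10}$$
We claim that $f_j(x)>\epsilon_j$ implies $f_j(x-1)\ge\epsilon/C$. If $\tau_j\le\epsilon/2$, this holds because $\epsilon_j\ge\epsilon/2$. If $\tau_j>\epsilon/2$, it holds because $u_j<\bar z$ at $x$, so that $u_j<\bar z-\epsilon/2$ at $x-1$.

By (10), $f_j(x)>\epsilon_j$ therefore implies $\Phi(x-2)\le C\gamma^{1-2q}$. On the other hand, $\Phi(-(1-2q)T-2)=\gamma^{(1-2q)^2+o(1)}$, which is of larger order. We conclude that
$$F_j(v)=0\quad\text{whenever}\quad v_j/\sigma_j>-(1-2q)T.\tag{11}$$

Write $V=V^\perp+e_jV_j/\sigma_j$. The vector $V^\perp$ has $j$th coordinate zero and is independent of $V_j/\sigma_j\sim\mathcal N(\nu,1)$, where $\nu=\mu_j/\sigma_j\ge0$. Given $V^\perp$, the expectation in (9) equals
$$\int F_j(V^\perp+xe_j)\,(\phi*K-\phi)(\nu-x)\,dx .$$
By (11), the integrand vanishes unless $\nu-x\ge(1-2q)T$. The second bound in (4) now gives (9).

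*(ii)* The function $y\mapsto y-u_1(V(y))$ has slope at least one and vanishes at $\min\{\bar z,X_1+c_1-\sigma_1\}$. By (8), every accepted $y$ satisfies
$$y\le\min\{\bar z,X_1+c_1-\sigma_1\}+C\epsilon,\tag{12}$$
and $C\epsilon\le\gamma^q$. When $J=2$, the condition $y\ge-u_2(V(y))$ is equivalent to $-y\le\min\{\bar z,X_2+c_2-\sigma_2\}$. This proves the inclusion.

*(iii)* Let $[h]$ be the supremum over $v$ of the Lipschitz constant of $y\mapsto h(v-y(s_j\omega_j)_{j\le J})$. The norm $\|h\|=\|h\|_\infty+\gamma^q[h]$ is submultiplicative, and $\|\mathcal K_jh\|\le\epsilon\|h\|$. Since $[u_j]\le\tau_j^2\le\gamma^{-q}$, the functions $\chi$, $(f_j-\epsilon_j)_+$ and $Q$ have norms at most $C$. Also $\|\min\{f_j,\epsilon_j\}\|\le C\epsilon$, because either $\epsilon_j=0$ or $[f_j]\le C\tau_j^2\le C\epsilon^2$.

Thus $\|\mathcal A\|\le C\epsilon$ in this norm too, and $[G]+[GQ]\le C\gamma^q$. Along $V(y)$, $u_1$ is nonincreasing in $y$, and by (12) no $y\ge\bar z+1$ is accepted.

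For $J=1$, a value $y$ is accepted exactly when $\log\Phi(y)-\log\Phi(u_1)-\log(1+G)\le0$. This continuous function is strictly increasing on $(-\infty,\bar z+1]$ and changes sign at some $y^*$. Hence $CI^C_1=[Y_\beta-y^*,\infty)$.

For $J=2$, the condition $y\ge-u_2(V(y))$ defines a ray contained in $[-\bar z,\infty)$. The other condition is $\Phi(y)-\Phi(u_1)-GQ\le0$, and this function is strictly increasing on $[-\bar z,\bar z+1]$. The accepted values therefore form an interval.

*(iv)* We drop the subscript 1 from $X$, $\omega$, $\sigma$ and $\tau$. Define $T_0$ by $c_1=(1-\omega)\bar z+\sigma T_0$. By (2), calibration reads
$$\gamma=\int\big(\Phi(\bar z)-\Phi(\bar z+\tau(x+T_0))\big)_+\phi(x)\,dx .$$
As $\tau$ is bounded away from zero, $\Phi(-T_0-1)/C\le\gamma\le\Phi(-T_0)$. For small $\gamma$ this implies
$$T-2\le T_0\le T.\tag{13}$$
Moreover $\epsilon_1=0$, so $g=\mathcal K_1F_1$. With $x=v/\sigma$, (4) and (11) give
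$$|g(v)|\le2\gamma^{6q}e^{-\theta T\{x+(1-2q)T\}}\le2\epsilon\,e^{-\theta T(x+T)}.\tag{14}$$

Let $y^{KM}=\min\{\bar z,X+c_1\}$, and let $\varphi(x)$ be either $x$ or $x_+$. We must show that $E\{\varphi(y^*-Z)-\varphi(y^{KM}-Z)\}<0$. The variable $N=(X+c_1-\bar z)/\sqrt\omega$ is normal with unit variance. Put $P_0=P(N\le0)$.

On $\{N\le0\}$ we have $y^{KM}=X+c_1$. Since $\sigma\ge\gamma^{q/2}/C$, (12) gives $y^*\le y^{KM}-\sigma/2$. The variable $X-Z$ is independent of $X$ and has a non-negative mean, and $c_1\ge\sigma/2$ by (13). So $y^{KM}-Z\geq\sigma/2$ with conditional probability at least $1/2$. This event therefore contributes at most $-\sigma P_0/4$ to the expectation.

On $\{N>0\}$ we have $y^{KM}=\bar z$. By (12), (13) and $1-\omega\le\theta^2$,
$$\frac{V_1(y^*)}{\sigma}+T=\frac N{\sqrt{1-\omega}}+(T-T_0)+\tau(\bar z-y^*)\ge\frac N\theta-C\tau\epsilon .$$
Here $T\tau\epsilon\le T\gamma^{3q/2}\to0$, so (14) gives $|g(V(y^*))|\le C\epsilon e^{-TN}$. We also have $\Phi(y^*)\le(1+G)\Phi(\bar z)$ and $\log(1+G)\le-\gamma/2+|g|$. Inverting $\log\Phi$ near $\bar z$ yields $y^*\le\bar z-\gamma/C+C\epsilon e^{-TN}$. Consequently, on this event,
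$$\varphi(y^*-Z)-\varphi(\bar z-Z)\le-(\gamma/C)\mathbf 1\{Z\le0\}+C\epsilon e^{-TN}.$$

Let $\nu=EN$. If $\nu\ge T$, then $Ee^{-TN}=e^{T^2/2-T\nu}\le\gamma$. If $\nu\le T$, then
$$E[e^{-TN};N>0]=\phi(\nu)\int_0^\infty e^{-(T-\nu)x-x^2/2}dx\le2\phi(\nu)\le CT\,\Phi(-\nu)=CTP_0 .$$
The whole expectation is therefore at most
$$-\frac{\sigma}{4}P_0-\frac\gamma C\Big(\frac12-P_0\Big)+C\epsilon(\gamma+TP_0).$$
This is negative for small $\gamma$, uniformly in $P_0$, because $\epsilon\to0$ and $\gamma+\epsilon T=o(\gamma^{q/2})$. ∎

**Proof of Proposition 4.** Here $\omega_1=\omega$, and we again drop the subscript. For a candidate value $b$, use the coordinates $y=Y_\beta-b$ and $s=V_1(y)/\sigma$, which determine the data. Given a confidence set $CI$, define
$$h_b(s)=\int\mathbf 1\{b\notin CI\}\phi(y)\,dy-\alpha .$$
Under the parameter $(b,\delta)$, we have $(y,s)\sim\mathcal N((0,\nu),I_2)$ with $\nu=\delta/\sqrt{1-\omega}$. For every real $\delta$, the probability of excluding $b$ is thus $\alpha+(\phi*h_b)(\nu)$.

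*(i)* Suppose such sets exist along a sequence $\gamma\to0$. Choose $\eta>0$ with $1+\eta<\frac2\pi\sqrt p$. Lemma 3 with $R=\sqrt p\,T$ shows that, at $\nu=-(1+\eta)T$, the probability of covering $b$ tends to $1-\alpha$.

The argument for (13) applies in both cases of the statement. For $J=2$, the only change is that the integrand in the calibration equation is capped at $1-\alpha+\gamma$. By containment, covering $b$ requires $y\le X_1+c_1+B$, that is,
$$y\le\bar z+\tau(s+T_0)+B/(1-\omega).$$
Since $T_0\le T$, this event has probability tending to zero at $\nu=-(1+\eta)T$. This is a contradiction.

*(ii)* By (13), $c_1\to\ell$. At $\delta=0$, the excess length of $CI^{KM}_1$ is $\min\{\bar z-Z,\ c_1+X_1-Z\}$, and $X_1-Z\to0$ in $L^2$. Its expected positive part therefore tends to $E(\min\{z_{1-\alpha}-Z,\ell\})_+=\Psi(\ell)$.

For the upper bound on the infimum, fix $p\in(1,\pi^2/4)$ and run Algorithm Corrected with $\gamma^{1/p}$ in place of $\gamma$. Eventually $1-\omega\ge\gamma^{q/p}$. By Proposition 3(i)–(iii), the output is a one-sided CI with coverage in $[1-\alpha,1-\alpha+\gamma]$ and $\limsup E(\beta-\mathrm{lb})_+\le\Psi(\ell/\sqrt p)$. Now let $p\uparrow\pi^2/4$.

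For the lower bound, take any sequence of CIs with the required coverage. Fix $x\in(0,2\ell/\pi)$ and let $b=\beta-x$. Under $(\beta,0)$ we have $(y,s)\sim\mathcal N((x,-\tau x),I_2)$, and $\tau x/T\to x/\ell<2/\pi$. By Lemma 3 with $R=T$, the probability of excluding $b$ under $\mathcal N((0,-\tau x),I_2)$ tends to $\alpha$. The Neyman–Pearson lemma then gives
$$\liminf P_{\beta,0}(\beta-x\in CI)\ge\Phi(z_{1-\alpha}-x).$$
Since $E(\beta-\mathrm{lb})_+=\int_0^\infty P(\beta-x\in CI)\,dx$, Fatou's lemma completes the proof. ∎

**Proof of Theorem 1.** Truncation can only lower $\widehat X_j=a_j(\widehat\Omega)'\widehat Y_\delta$, which moves KM's endpoints inward. The inclusion in (ii) thus follows from Proposition 3(ii). For the coverage statements, it suffices to show that every subsequence of any sequence $\lambda_n\in\Lambda$ has a further subsequence along which coverage converges to a value in the stated range.

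*Step 1: the limit of the statistics.* Let $D_n$ be the diagonal matrix of the standard deviations in $\Sigma_{n,dd}$, and let $\Omega_n$ be the correlation matrix of $\Sigma_n$. Define
$$\delta_n=\sqrt nD_n^{-1}d_n,\qquad W_n=\sqrt nD_n^{-1}(\hat d-d_n),\qquad \mu_{j,n}=a_j(\Omega_n)'\min\{\delta_n,B_n\},$$
with the minimum taken element by element. Pass to a subsequence along which (c) applies, $\Omega_n\to\Omega$ and $\mu_{j,n}\to\mu_j\in[0,\infty]$.

The map $\Omega\mapsto a_j(\Omega)$ is locally Lipschitz. Indeed, adding the variational inequalities for $a=a_j(\Omega)$ and $\tilde a=a_j(\tilde\Omega)$ gives
$$\lambda_{\min}(\Omega_{\delta\delta})\|a-\tilde a\|\le\|r-\tilde r\|+\|\Omega_{\delta\delta}-\tilde\Omega_{\delta\delta}\|\,\|\tilde a\|.$$
Also, $|\min\{B,\rho x\}-\min\{B,x\}|\le|\rho-1|(2B+(-x)_+)$ for $\rho\ge1/2$ and $B>0$. Together with (5), these two facts give
$$\widehat X_j=a_j(\Omega_n)'\min\{\delta_n+W_n,B_n\}+o_p(1).$$

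The $i$th element of $\min\{\delta_n+W_n,B_n\}-\min\{\delta_n,B_n\}$ is at most $|W_{n,i}|$ in absolute value. If $\delta_{n,i}$ is bounded, it equals $W_{n,i}$ with probability tending to one. When $\mu_j<\infty$, the sequence $\delta_{n,i}$ is bounded for each $i$ with $a_{j,i}(\Omega)>0$, and the remaining weights tend to zero. Hence $\widehat X_j=\mu_j+a_j(\Omega)'W_n+o_p(1)$ in this case. When $\mu_j=\infty$, we have $\widehat X_j\to_p\infty$.

With $\widehat Z=(\hat b-b_n)/\mathrm{se}$ and $\widehat V_j=\widehat X_j-s_j\hat\omega_j\widehat Z$, it follows that
$$(\widehat\Omega,\widehat Z,\widehat V)\to_d(\Omega,Z,\mu+V^0),\tag{15}$$
where $Z\sim\mathcal N(0,1)$ and $V^0\sim\mathcal N(0,\Delta)$ are independent. The last component takes values in $(-\infty,\infty]^J$.

*Step 2: part (i).* The function $m$ is continuous in $(\Omega,v)$ for $v\in(-\infty,\infty]^2$, except where $t_1=t_2<0$. This set has probability zero under the limit in (15). If some $\omega_j=0$, then $t_j=\mu_j\ge0$. If both are positive, then $a_1$ and $a_2$ are linearly independent and $\Delta$ is nonsingular. Coverage is the event $\widehat Z\in I(m(\widehat V))$, so by the continuous mapping theorem its probability tends to $P(Z\in I(m(\mu+V^0)))=1-\alpha$.

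If only $\sqrt n\,d_i\ge-M$ is assumed, Step 1 goes through with $\mu_j\in(-\infty,\infty]$. We still have $\mu_j\geq0$ when $\omega_j=0$, because then $a_j(\Omega_n)\to0$. The same argument therefore proves the remark after the theorem.

*Step 3: part (ii).* The formulas of Algorithm Corrected make sense for $v\in(-\infty,\infty]^J$. Since $c$ is continuous in $\Omega$, the functions $u_j$, $f_j$, $\chi$ and $\epsilon_j$ are continuous in $(\Omega,v)$. Let $\mathcal D$ be the set of pairs $(\Omega,v)$ such that $v_j\ge0$ whenever $\omega_j=0$. We claim that if a bounded measurable $h$ is continuous at every point of $\mathcal D$, then so is $\mathcal Ah$. Only the terms involving $\mathcal K_j$ need checking.

At a point of $\mathcal D$ with $\omega_j>0$, the vector $e_j$ is continuous in $\Omega$, and its $i$th coordinate is zero if $\omega_i=0$. So $(\Omega,v-xe_j)\in\mathcal D$ for all $x$, and dominated convergence applies.

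At a point of $\mathcal D$ with $\omega_j=0$, consider any sequence of pairs converging to it. For each $x$, the $j$th coordinate of $v-xe_j$ is $v_j-x\sigma_j$, which converges to a non-negative limit. At that limit $f_j\le2\gamma<\epsilon_j$. By dominated convergence, $\mathcal K_j[\chi(f_j-\epsilon_j)_+h]$ tends to zero, which is its value at the point.

This proves the claim. Since the series for $g$ converges uniformly, $g$ and $u^*$ are continuous at every point of $\mathcal D$. The limit $(\Omega,\mu+V^0)$ in (15) lies in $\mathcal D$ almost surely, and $Z$ is independent of it and has a density. Coverage therefore converges to $E[(1+G)Q](\mu+V^0)$. For finite $\mu\geq0$, this number lies in $[1-\alpha,1-\alpha+\gamma^p]$ by (9). Continuity and dominated convergence extend the bound to $\mu\in[0,\infty]^J$. ∎
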